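# Histories That Were Never Recorded: Recovering Risk Factors from Surrogate Outcomes and Single Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Most patients with a rare outcome may appear in a medical database only once, so that their outcomes are observed and their histories are not. We ask whether these single records can reveal risk factors. We consider $p$ binary history codes and $q$ conditionally independent surrogate outcomes, binary or continuous, with known smooth links and independent Gaussian coefficient vectors. The surrogates are calibrated on $n$ paired records from a locally dependent reference population with known mean and covariance and comparably common codes. Among single records, the joint law of the history and a bounded primary outcome is unknown. We require only that it be independent of the surrogate coefficients, that history lengths satisfy a moment condition, and that two centered histories have inner product of order at most $\Lambda$.

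Let $q$ be at most the total variance of the codes. If $qn/(n+p)\ge p^{\epsilon}\Lambda$, polynomially many single records determine every fixed-order joint moment of the primary outcome and the missing codes, to any polynomial accuracy and in polynomial time. Well-conditioned least-squares risk coefficients follow, with no sparsity and no paired cases. This can happen with $n\ll p$, and when no individual history can be reconstructed. For independent, equally prevalent reference codes, standard outcome families, polynomial $n$, and $\Lambda$ above the reference overlap, the threshold is sharp up to a factor $p^{o(1)}$. Below it, unlimited single records improve the worst-case error for code prevalences by at most a constant factor.

## 1 Introduction

Risk models built from health records relate a patient's past diagnoses to a later event. For rare events, much of the evidence does not fit this format. Among the 1,895 suicide attempts studied by Yin et al. (2025), 1,408 occurred in patients with no earlier record. Those authors proposed hybrid and integrative reduced-rank regression (HiRRR), which models the primary outcome together with concurrent diagnoses, called surrogates, and lets single records share the outcome loadings.

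Their theorem concerns these loadings. The map from histories to latent factors, which contains the risk factors, is still obtained by regression on the paired records. In their simulations its estimate hardly improves, and the gains in prediction are modest. The question that motivated the method therefore remains open: can patients without a recorded history tell us which histories are dangerous?

At first sight they cannot. The surrogates are $q$ noisy measurements of a $p$-dimensional history, taken in the same directions for every patient. Their means reveal $q$ of the $p$ unknown prevalences, and averaging more patients adds no directions. Joint moments of the surrogates supply more equations, but each order brings still more unknown moments of the history.

Existing results escape this count through additional structure. Unlinked regression uses information on the feature distribution (Azadkia and Balabdaoui, 2024), and its multi-response version is related to independent component analysis (Balabdaoui et al., 2025). Overcomplete independent component analysis permits $q<p$, but assumes independent features and linear mixing (Anandkumar et al., 2014; Wang and Seigal, 2024). Anchor methods recover moments of dependent binary variables, using one anchor outcome for each variable (Halpern et al., 2015). Population recovery likewise observes each coordinate through its own channel (Moitra and Saks, 2013; Polyanskiy et al., 2017). Compressive covariance estimation assumes sparsity (Dasarathy et al., 2015) or a new projection for each sample (Azizyan et al., 2018).

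We show that binary coding can replace such structure. Our model has conditionally independent surrogates with known smooth links and random Gaussian coefficients, calibrated on a regular reference population. In it, recovery is governed by the *overlap* $\Lambda$, the size of the centered inner product between the histories of two single-record patients. Subject to a moment condition on history lengths, all low-order marginals of the missing histories, jointly with the primary outcome, can be recovered once

$$q_{\rm e}=\frac{qn}{n+p}$$

exceeds $\Lambda$ by a small power of $p$. Roughly speaking, the surrogates must outnumber the codes that two patients share. Reconstructing one patient would require them to outnumber the codes that this patient has. A lower bound shows that the threshold is sharp up to a factor $p^{o(1)}$, in the setting of Corollary 3.4.

The method has two steps. First, disjoint blocks of surrogates give several imputations of each missing code. These are nearly unbiased but far too noisy to be useful individually. Second, we combine them by the multilinear extension of a majority vote. This polynomial is flat at 0 and at 1, so only products of many imputation errors survive. Such products are nearly uncorrelated between patients and cancel in the population average.

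The imputation uses the Gaussian identity of Brillinger (1982), familiar from nonlinear compressed sensing (Plan and Vershynin, 2016). Majority polynomials are a standard means of error reduction in complexity theory (Buhrman et al., 2007). Their flatness plays a role similar to higher-order Neyman orthogonality (Bonhomme et al., 2024). To our knowledge, their use on imputations whose individual errors diverge is new, as is the overlap threshold.

Section 2 sets up the model. Section 3 gives the algorithm and the upper and lower bounds. Section 4 applies them to rare events, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Hybrid Learning Framework

### 2.1 Setup & Formulation

A history is a vector $X\in\{0,1\}^p$. Paired records come from a *reference law* $P_0$ with mean $\mu$ and covariance $\Sigma$. We take both as known, since they can be obtained from histories without outcomes. Put

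$$Z=X-\mu,\qquad d=\operatorname{tr}\Sigma,\qquad \rho=d/p .$$

For rare codes, $d$ is about the number of codes per patient. We observe two independent samples.

- There are $n$ independent paired records $(X,Y)$, with $X\sim P_0$ and surrogates $Y\in\mathbb R^q$.
- There are $n_1$ independent single records $(D,Y)$. The primary outcome $D\in[-1,1]$ and the unobserved history have an unknown joint law $P$.

The paired records need not contain the primary outcome. We assume $1\le q\le d$, since additional surrogates can be discarded. Our targets are

$$\psi=E_P\,[D\,X_{j_1}\cdots X_{j_t}]. \tag{1}$$

Indices may repeat, and $D$ may be replaced by 1. For binary $D$, these moments and $E_PD$ determine every contingency table of $D$ with $t$ codes.

We write $|\cdot|$ for the Euclidean norm, $\|W\|_k=(E|W|^k)^{1/k}$, and $g$ for a standard normal variable. Throughout, $L\ge2$ is fixed. Unless stated otherwise, $C$ denotes a constant depending only on $L$.

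### 2.2 Assumptions

**Assumption 1 (Surrogates).** The vectors $c_1,\dots,c_q$ are independent $N(0,I_p/d)$, and are independent of all histories and primary outcomes. Given all of these, the surrogate entries are independent. The law of $Y_l$ depends only on $l$ and $c_l^{\top}Z$, with mean $f_l(c_l^{\top}Z)$ and variance at most $L$. The first three derivatives of $f_l$ are bounded by $L$, and

$$Ef_l(g)=0,\qquad Ef_l'(g)=1 .$$

The last two equations amount to centering and scaling $Y_l$, and are the only knowledge of the links that we use. Linear, logistic and probit outcomes with known bounded intercepts are covered, in any combination. The vectors $c_l$ are unknown.

**Assumption 2 (Reference population).** Under $P_0$ the codes have a dependency graph of degree at most $L$: disjoint sets of codes with no edge between them are independent. Moreover,

$$\max_j\mu_j\le L\rho,\qquad \max_j\sum_k|(\Sigma^{-1})_{jk}|\le L/\rho .$$

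**Assumption 3 (Single-record population, order $J$).** For some $\Lambda\ge1$ and two independent centered histories $Z,Z'$ from $P$,

$$\|\langle Z,Z'\rangle\|_J\le\Lambda,\qquad \big\||Z|^2\big\|_{2J}\le Ld .$$

If some link is nonlinear, we also require $\big\||Z|^2-d\big\|_{2J}\le L\sqrt{\Lambda d}$.

Assumption 3 does not restrict how $D$ depends on $X$, and it allows strong dependence among codes. For example, the single-record patients may be *any* subpopulation of the reference population with mass at least $p^{-K}$. More generally, their history law may have any density bounded by $p^K$ with respect to $P_0$. If $d\ge\log p\ge2J$, Assumption 3 then holds with $\Lambda$ a constant multiple of

$$\Lambda_0=\log p+\rho\sqrt{p\log p}, \tag{2}$$

after enlarging $L$ by an amount depending on $K$ (Appendix A.5).

## 3 Computation & Theoretical Results

### 3.1 Computational Algorithm

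For $M=2m-1$, define the majority polynomial

$$\operatorname{Maj}(u_1,\dots,u_M)=\sum_{S\subseteq[M],\ |S|\ge m}\ \prod_{b\in S}u_b\prod_{b\notin S}(1-u_b).$$

We evaluate it at real arguments, which are usually far outside $[0,1]$. It is the sum of the coefficients of degree at least $m$ in $\prod_b(1-u_b+u_bx)$, so it takes $O(M^2)$ operations.

**Algorithm 1.** Given $j_1,\dots,j_t$ and $m\ge1$, set $J=t(2m-1)$, $s=\lfloor q/J\rfloor$ and $N=\lfloor n/J\rfloor$.

1. *Calibration step.* Fix disjoint sets $\mathcal S_1,\dots,\mathcal S_J$ of $s$ surrogates and disjoint sets $\mathcal R_1,\dots,\mathcal R_J$ of $N$ paired records. For $l\in\mathcal S_b$, compute
$$v_l=\frac1N\sum_{i\in\mathcal R_b}Y_{il}Z_i,\qquad \hat c_l=\Sigma^{-1}v_l .$$
2. *Imputation step.* For each single record and each block $b$, compute
$$\tilde X^{b}=\mu+\frac ds\sum_{l\in\mathcal S_b}Y_l\,\hat c_l .$$
3. *Voting step.* Divide the blocks into $t$ fixed groups $G_1,\dots,G_t$ of size $2m-1$, and compute
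$$T=D\prod_{u=1}^t\operatorname{Maj}\big(\tilde X^b_{j_u}:b\in G_u\big).$$
4. Return the average $\hat\psi$ of $T$ over the single records.

For fixed $t$, all the moments (1) can be estimated in time polynomial in $p$, $n$ and $n_1$.

### 3.2 Theoretical Results

Let $q_*=sN/(N+p)$. When $q,n\ge J$, we have $q_*\ge q_{\rm e}/(4J^2)$.

**Theorem 3.1 (Recovery of missing histories).** *Suppose that Assumptions 1–3 hold with $J=t(2m-1)$, that $q\le d$, and that $\Lambda\le q_*$. Then*

$$E(\hat\psi-\psi)^2\le C^J\left\{\Big(\frac{\Lambda}{q_*}\Big)^{m}+\frac1{n_1}\Big(\frac d{q_*}\Big)^{J}\right\}. \tag{3}$$

*The expectation is over the surrogate coefficients and both samples.*

The first term is the error that remains with infinitely many single records. For $t=m=1$ the estimator is linear, and the bound gives total squared error of order $p\Lambda/q_*$ over the $p$ prevalences. This is worse than reporting $\mu$. Voting raises $\Lambda/q_*$ to any desired power, at the cost of more single records.

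**Corollary 3.2 (Polynomial accuracy).** *Fix $\epsilon,K>0$ and $t\ge1$, and take $m=\lceil(2K+t+1)/\epsilon\rceil$. Suppose that Assumptions 1–3 hold with $J=t(2m-1)$, that $q\le d$, and that*

$$q_{\rm e}\ge p^{\epsilon}\Lambda,\qquad n_1\ge p^{2K+t+1}(d/q_{\rm e})^{J}.$$

*With probability $1-O(1/p)$, all the moments (1) are estimated within $p^{-K}$.*

For example, let codes have prevalence of order $p^{-1/2}$, and let the single records come from a subpopulation as in (2). Each patient has about $\sqrt p$ codes, yet $q=p^{0.1}$ binary surrogates and $n=p^{0.95}$ paired records suffice. For codes of constant prevalence, $q=p^{0.75}$ and $n=p^{0.8}$ suffice.

Recovery does not come from decoding individual patients. Suppose that the single-record codes are independent with total variance $d$, and that the surrogates are binary. Pinsker's inequality gives

$$\sum_jE\operatorname{Var}\{E(X_j\mid Y,c)\mid c\}\le\tfrac12\sum_jI(X_j;Y\mid c)\le\tfrac12I(X;Y\mid c)\le\tfrac12q\log2 .$$

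When $q\ll d$, the best imputation from the surrogates explains a vanishing fraction of the variance, even with known coefficients.

We next show that the overlap condition is necessary. Define the minimax error for the vector of code prevalences,

$$\mathcal E=\inf_{\hat v}\ \sup_P\ E\,|\hat v-E_PX|^2 ,$$

where $P$ ranges over the laws satisfying Assumption 3. Reporting $\mu$ shows that $\mathcal E\le\Lambda$, because $|E_PZ|^2=E\langle Z,Z'\rangle$.

**Theorem 3.3 (Lower bound).** *Let Assumption 1 hold. Suppose that each surrogate has a smooth positive density or mass function whose Fisher information in the index $c_l^{\top}Z$ is at most $\mathcal I$. Let the reference codes be independent Bernoulli variables with a common mean at most $1/2$. There is an absolute constant $C_0$ such that, if $2J\le\log p$, $C_0\Lambda_0\le\Lambda\le d$, and*

$$q\log(1+\mathcal In/p)\le\Lambda/16,$$

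*then $\mathcal E\ge\Lambda/64$ for every $n_1$.*

Gaussian, logistic and probit outcomes have bounded Fisher information. Combining the two theorems gives a dichotomy.

**Corollary 3.4 (Threshold).** *Fix $\epsilon,K>0$ and $\mathcal I$, and put $J=2\lceil(K+2)/\epsilon\rceil-1$. Consider the model of Theorem 3.3, with $C_0\Lambda_0\le\Lambda\le d$, $q\le d$ and $n\le p^K$. For all sufficiently large $p$:*

1. *If $q_{\rm e}\le p^{-\epsilon}\Lambda$, then $\Lambda/64\le\mathcal E\le\Lambda$ for every $n_1$.*
2. *If $q_{\rm e}\ge p^{\epsilon}\Lambda$ and $n_1\ge p^{K+2+J}$, then $\mathcal E\le p^{-K}$.*

With linear surrogates and enough paired records for least squares, no reference distribution is needed.

**Proposition 3.5 (Arbitrary paired design).** *Let Assumptions 1 and 3 hold with linear links, for any given $\mu\in[0,1]^p$ and $d\ge q$. Let the paired histories be fixed, with centered design matrix $\mathbf Z$ of full column rank. Put*

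$$\sigma^2=d\max_j[(\mathbf Z^{\top}\mathbf Z)^{-1}]_{jj},\qquad q_*=s/(1+\sigma^2).$$

*In Algorithm 1, take $\hat c_l$ to be the least-squares estimate from all paired records. If $\Lambda\le q_*$, then (3) holds without Assumption 2.*

## 4 Utilizing Single Records for Rare Event Modeling

Let $D\in\{0,1\}$ indicate the event, and write $\bar X=(1,X^{\top})^{\top}$. We consider two coefficient vectors in the single-record population. The least-squares vector is

$$\beta_{\rm ls}=(E_P\bar X\bar X^{\top})^{-1}E_P[D\bar X].$$

The logistic vector $\beta_{\rm lg}$ minimizes

$$\ell(\beta)=E_P\log(1+e^{\beta^{\top}\bar X})-\beta^{\top}E_P[D\bar X].$$

Neither regression model has to be correctly specified.

**Corollary 4.1 (Risk coefficients without paired cases).** *For $\epsilon,K>0$ there are constants $J,K'$ with the following property. Suppose that Assumptions 1–3 hold, $q\le d$, $q_{\rm e}\ge p^{\epsilon}\Lambda$ and $n_1\ge p^{K'}$.*

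1. *If $E_P\bar X\bar X^{\top}\succeq p^{-K}I$, a polynomial-time estimator satisfies $|\hat\beta-\beta_{\rm ls}|\le p^{-K}$ with probability $1-O(1/p)$.*
2. *If the marginal law of $X$ under $P$ is known, $\beta_{\rm lg}$ exists, and $\nabla^2\ell(\beta_{\rm lg})\succeq p^{-K}I$, an estimator satisfies $|\hat\beta-\beta_{\rm lg}|\le p^{-K}$ with probability $1-O(1/p)$.*

The conditions allow polynomially rare events and dense coefficient vectors. The primary outcome need not share any latent factor with the surrogates.

The results also apply to linear HiRRR. Suppose that $Y=BA^{\top}Z+\varepsilon$, where $B$ is known with $r$ orthonormal columns, $A$ has independent $N(0,1/d)$ entries, and $\varepsilon$ is standard Gaussian. Let $D$ depend on the history through $(Ab)^{\top}Z$, for a given $b\in\mathbb R^r$. Project $B^{\top}Y$ on an orthonormal basis of $b^{\perp}$. Conditionally on $Ab$, the resulting $r-1$ outcomes satisfy Assumption 1. Thus $r-1$ replaces $q$, and a higher rank helps.

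Some discreteness or other non-Gaussian structure is essential. If $Z\sim N(\beta,I_p)$ among cases, the law of their surrogates depends on $\beta$ only through $c_1^{\top}\beta,\dots,c_q^{\top}\beta$. The simulations of Yin et al. (2025) use Gaussian features, whereas their application uses diagnosis codes. The effect proved here could not have appeared in those simulations.

## 5 Discussion

Single records can reveal the association between a rare event and histories that were never observed. In our model, the resource that decides this is the effective number of surrogates relative to the overlap between patients.

Several limits remain. The required $n_1$ is a polynomial of possibly high degree, and we have not shown that its degree is optimal. The theory gives no useful numerical guarantee for a study with seven surrogates. The lower bound is a worst-case statement over Assumption 3, so smaller classes of populations may need fewer surrogates. Finally, the analysis requires conditionally independent surrogates whose coefficients are independent of the single-record population. Allowing direct effects of the primary event on the surrogates, and widely varying history lengths under nonlinear links, would be useful next steps.

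## References

Anandkumar, A., Ge, R. and Janzamin, M. (2014). Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553.

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *IEEE ISIT*.

Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. *J. Mach. Learn. Res.* 25.

Azizyan, M., Krishnamurthy, A. and Singh, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Trans. Inform. Theory* 64.

Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

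Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Buhrman, H., Newman, I., Röhrig, H. and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory Comput. Syst.* 40.

Dasarathy, G., Shah, P., Bhaskar, B. N. and Nowak, R. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inform. Theory* 61.

Efroimovich, S. Y. (1979). Information contained in a sequence of observations. *Probl. Inform. Transm.* 15.

Halpern, Y., Horng, S. and Sontag, D. (2015). Anchored discrete factor analysis. arXiv:1511.03299.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

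Wang, K. and Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

Yin, X., Sacco, S., Aseltine, R. H., Wang, F. and Chen, K. (2025). Salvaging forbidden treasure in medical data: utilizing surrogate outcomes and single records for rare event modeling. arXiv:2501.15079.

# Appendix

## A Proofs

### A.1 Technical Lemmas

Write $E_0$ for expectation under $P_0$, and put

$$V=\frac d{q_*}=\frac ds\Big(1+\frac pN\Big)\ge1,\qquad a(z)=\frac{|z|^2}d,\qquad \gamma(z,z')=\frac{\langle z,z'\rangle}d .$$

Let $\delta(z)=d^{-1/2}$ if all links are linear, and $\delta(z)=d^{-1/2}+|a(z)-1|$ otherwise. Kernels are matrices indexed by the finite set $\mathcal Z=\{0,1\}^p-\mu$, and $\preceq$ is the positive semidefinite order.

For a code $k$, let $\mathcal N_k$ consist of $k$ and its neighbors. Write $Z=Z^\circ+W$, where $W$ retains the coordinates in $\mathcal N_k$. Under $P_0$, the vector $Z^\circ$ is independent of $Z_k$. Let $Q_k$ be the law with density $Z_k^2/\Sigma_{kk}$ with respect to $P_0$.

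**Lemma A.1.** *For every $u\in\mathbb R^p$,*

$$E_0|Z_k|+E_0Z_k^2\le C\rho,\qquad E_0\langle u,Z^\circ\rangle^2\le C\rho|u|^2,\qquad E_0(|Z^\circ|^2-d)^2\le Cd .$$

*Under $Q_k$, we have $E\langle u,Z\rangle^4\le C|u|^4$ and $E(|Z|^2-d)^2\le Cd$.*

*Proof.* The first bound follows from $\mu_k\le L\rho$. Color the dependency graph with at most $L+1$ colors, so that codes of one color are independent. Apply the second- and fourth-moment formulas for independent sums to each color. Together with $|E_0|Z^\circ|^2-d|\le C$, this gives the other bounds under $P_0$, and also $E_0\langle u,Z^\circ\rangle^4\le C|u|^4$. The law of $Z^\circ$ is unchanged under $Q_k$, and $|W|^2\le L+1$. The bounds under $Q_k$ follow. ∎

**Lemma A.2.** *Let $f$ be one of the links, let $c\sim N(0,I_p/d)$, and put $\kappa(z,z')=Ef(c^{\top}z)f(c^{\top}z')$. For $z,z'\in\mathcal Z$, the following hold.*

*(a) For every coordinate $i$,*

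$$|\kappa(z,z')|+\big|E[d\,c_i^2f(c^{\top}z)f(c^{\top}z')]\big|\le C\{\delta(z)\delta(z')+|\gamma(z,z')|\}.$$

*(b) For $\nu:\mathcal Z\to\mathbb R$ and $F(c)=\sum_z\nu(z)f(c^{\top}z)$,*

$$E_{Q_k}\Big\{\sum_z\nu(z)\kappa(z,Z)\Big\}^2\le\frac Cd\,EF(c)^2 .$$

*(c) $\big|d\,E_0[\kappa(z,Z)Z_k]-(\Sigma z)_k\big|\le C\rho\,\delta(z)$.*

*Proof.* Put $\bar f(a)=Ef(\sqrt a\,g)$ and $\tau(a)=Ef'(\sqrt a\,g)$. Their derivatives are $\frac12Ef''(\sqrt a\,g)$ and $\frac12Ef'''(\sqrt a\,g)$. The normalization of $f$ therefore gives

$$|\bar f(a)|+|\tau(a)-1|\le C|a-1|, \tag{4}$$

and the left side vanishes for a linear link. The normalization also gives $|f(x)|\le L(1+|x|)$.

Let $(G,G')$ be centered Gaussian with fixed variances and covariance $\gamma$. Gaussian interpolation gives

$$\partial_\gamma E\phi(G)\chi(G')=E\phi'(G)\chi'(G').$$

In particular,

$$|\operatorname{Cov}\{\phi(G),\chi(G')\}|\le\|\phi'\|_\infty\|\chi'\|_\infty|\gamma|. \tag{5}$$

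Applying the interpolation formula twice, with $a=a(z)$ and $a'=a(z')$, gives

$$\kappa(z,z')=\bar f(a)\bar f(a')+\tau(a)\tau(a')\gamma+O(\gamma^2). \tag{6}$$

**Part (a).** The bound on $\kappa$ follows from (4) and (5). Put $G=c^{\top}z$ and $G'=c^{\top}z'$. Two Gaussian integrations by parts show that the weighted expectation equals

$$\kappa(z,z')+\frac1dE\big[z_i^2f''(G)f(G')+2z_iz_i'f'(G)f'(G')+z_i'^2f(G)f''(G')\big].$$

The added term is $O(1/d)$ for a linear link, and $O\{(1+\sqrt a+\sqrt{a'})/d\}$ in general. In each case it is $O\{\delta(z)\delta(z')\}$.

**Part (b).** Let $E_{Q_k}\phi^2=1$, and take $Z,Z'$ independent under $Q_k$. By (6),

$$E[\phi(Z)\phi(Z')\kappa(Z,Z')]\le\{E\phi\bar f(a(Z))\}^2+\frac1d\big|E\phi\,\tau(a(Z))Z\big|^2+C(E\gamma^4)^{1/2}.$$

Each term is at most $C/d$ by (4) and Lemma A.1. For the last one, use $E\langle Z,Z'\rangle^4\le CE|Z'|^4\le Cd^2$. The left side equals $E_c\{E_{Q_k}\phi(Z)f(c^{\top}Z)\}^2$. Hence, by Cauchy–Schwarz,

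$$E_{Q_k}\Big[\phi(Z)\sum_z\nu(z)\kappa(z,Z)\Big]=E_c\big[F(c)\,E_{Q_k}\phi(Z)f(c^{\top}Z)\big]\le(C/d)^{1/2}\|F\|_2 .$$

Take the supremum over $\phi$.

**Part (c).** For a linear link, $\kappa=\gamma$ and the error is zero. Otherwise fix $Z$, and put $G=c^{\top}z$ and $G_u=c^{\top}(Z^\circ+uW)$. Differentiation in $u$ and integration by parts in $c$ give

$$d\{\kappa(z,Z)-\kappa(z,Z^\circ)\}=\int_0^1\big\{\langle z,W\rangle Ef'(G)f'(G_u)+u|W|^2Ef(G)f''(G_u)\big\}\,du .$$

Set

$$R=|a(z)-1|+|a(Z^\circ)-1|+|\gamma(z,Z^\circ)|+1/d .$$

Along this path, the variance of $G_u$ and its covariance with $G$ change by $O(1/d)$. Thus (4) and (5) give $Ef'(G)f'(G_u)=1+O(R)$ and $Ef(G)f''(G_u)=O(R)$. Since $|\langle z,W\rangle|+|W|^2\le C$, the integral is $\langle z,W\rangle+O(R)$.

Multiply by $Z_k$ and take expectations. The term involving $\kappa(z,Z^\circ)$ vanishes by independence, and $E_0[\langle z,W\rangle Z_k]=(\Sigma z)_k$. Finally, $R$ is independent of $Z_k$, and Lemma A.1 gives $E_0R\le C\delta(z)$. The error is therefore at most $C\rho\,\delta(z)$. ∎

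Let $\mathcal B$ consist of all surrogate coefficients and all paired data. For a block $b$ and a code $j$, define the random function

$$e(z)=\frac ds\sum_{l\in\mathcal S_b}f_l(c_l^{\top}z)\,\hat c_{lj}-z_j .$$

For a single record, $E[\tilde X^b_j\mid X,D,\mathcal B]=X_j+e(Z)$. The next lemma shows that imputation errors are weakly correlated between patients, although each may be large.

**Lemma A.3.** *The kernel $h(z,z')=Ee(z)e(z')$ satisfies $0\preceq h\preceq\bar h$ for a deterministic kernel with*

$$|\bar h(z,z')|\le CV\{\delta(z)\delta(z')+|\gamma(z,z')|\}. \tag{7}$$

*Moreover,*

$$E[(\tilde X^b_j-X_j)^2\mid X,D]\le CV\{1+a(Z)\}^2 . \tag{8}$$

*Proof.* Write $\Omega=\Sigma^{-1}$ and

$$H_k(z)=\frac ds\sum_{l\in\mathcal S_b}f_l(c_l^{\top}z)v_{lk},\qquad\text{so that}\qquad e(z)=\sum_k\Omega_{jk}H_k(z)-z_j .$$

Lemma A.2(c) and Assumption 2 give $|Ee(z)|\le C\delta(z)$.

**Bounding the calibration estimates.** By independence of $Z^\circ$ and $Z_k$,

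$$|E(v_{lk}\mid c_l)|=\big|E_0[\{f_l(c_l^{\top}Z)-f_l(c_l^{\top}Z^\circ)\}Z_k]\big|\le C\rho\sum_{i\in\mathcal N_k}|c_{li}| .$$

The same independence and Lemma A.1 give

$$E_0(Y_l^2Z_k^2\mid c_l)\le C\rho\Big(1+\rho|c_l|^2+\sum_{i\in\mathcal N_k}c_{li}^2\Big).$$

Define

$$\omega_k(c)=1+\frac1p\sum_{i=1}^p d\,c_i^2+\sum_{i\in\mathcal N_k}d\,c_i^2 .$$

Since $\rho/N=(\rho^2/d)(p/N)$, we obtain

$$E(v_{lk}^2\mid c_l)\le C\,\frac{\rho^2}d\Big(1+\frac pN\Big)\omega_k(c_l). \tag{9}$$

**Bounding the kernel.** Fix $\nu:\mathcal Z\to\mathbb R$. Define $F_l$ and $\kappa_l$ from $f_l$ as in Lemma A.2, and put $U_k=\sum_z\nu(z)H_k(z)$. Given the paired histories, the terms indexed by $l$ are independent. The variance decomposition gives

$$\operatorname{Var}U_k\le\frac{d^2}{s^2}\sum_lE[F_l(c_l)^2v_{lk}^2]+\frac{d^2}NE_0\Big[Z_k^2\Big\{\frac1s\sum_l\sum_z\nu(z)\kappa_l(z,Z)\Big\}^2\Big].$$

By (9), the first term is at most $C\rho^2Vs^{-1}\sum_lE[F_l^2\omega_k]$. By Jensen's inequality and Lemma A.2(b), the second is at most $C\rho^2(p/N)s^{-1}\sum_lEF_l^2$. We have $p/N\le V$ because $s\le d$, and $\omega_k\ge1$. The second term therefore obeys the same bound as the first.

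Let $\lambda_k=|\Omega_{jk}|/\sum_i|\Omega_{ji}|$. Cauchy–Schwarz and Assumption 2 yield

$$\operatorname{Var}\Big\{\sum_z\nu(z)e(z)\Big\}\le CV\sum_k\lambda_k\,\frac1s\sum_lE[F_l^2\omega_k].$$

As $\nu$ is arbitrary, $h\preceq\bar h$ for

$$\bar h(z,z')=Ee(z)\,Ee(z')+CV\sum_k\lambda_k\,\frac1s\sum_lE[f_l(c^{\top}z)f_l(c^{\top}z')\omega_k(c)].$$

Lemma A.2(a) proves (7).

**Bounding the individual error.** The left side of (8) is at most

$$h(Z,Z)+\frac{Ld^2}{s^2}\sum_lE\hat c_{lj}^2 .$$

The first term is at most $CV\{1+a(Z)\}^2$ by (7). The second is at most $CV$ by (9) and Assumption 2. ∎

### A.2 Proof of Theorem 3.1

**Expanding the vote.** Every monomial of $\operatorname{Maj}$ has degree at least $m$, and the absolute values of its coefficients sum to at most $3^M$. Also,

$$\operatorname{Maj}(1+u_1,\dots,1+u_M)=1-\operatorname{Maj}(-u_1,\dots,-u_M).$$

Indeed, the two sides are multilinear and agree on $\{-1,0\}^M$.

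For $b\in G_u$, put $\Delta_b=\tilde X^b_{j_u}-X_{j_u}$. Because each $X_{j_u}$ is 0 or 1, it follows that

$$T=D\,X_{j_1}\cdots X_{j_t}+D\sum_{S\subseteq[J],\ |S|\ge m}\alpha_S(X)\prod_{b\in S}\Delta_b, \tag{10}$$

where $\sum_S\|\alpha_S\|_\infty\le(1+3^M)^t\le4^J$.

**Bounding the conditional bias.** Given $(X,D,\mathcal B)$, the $\Delta_b$ are independent with means $e_b(Z)$. Hence

$$E(\hat\psi\mid\mathcal B)-\psi=\sum_{|S|\ge m}\Xi_S,\qquad \Xi_S=E_P\Big[D\,\alpha_S(X)\prod_{b\in S}e_b(Z)\Big].$$

The random functions $e_b$ are independent, since different blocks use different surrogates and different paired records. Put $\phi_S(X)=E_P(D\mid X)\alpha_S(X)$. For two independent histories from $P$,

$$E\,\Xi_S^2=E\Big[\phi_S(X)\phi_S(X')\prod_{b\in S}h_b(Z,Z')\Big].$$

The Schur product theorem and $0\preceq h_b\preceq\bar h_b$ imply $\prod_bh_b\preceq\prod_b\bar h_b$, where products are entrywise. We may therefore replace each $h_b$ by $\bar h_b$ to obtain an upper bound.

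By (7) and Assumption 3,

$$\|\bar h_b(Z,Z')\|_J\le CV\{\|\delta(Z)\|_J^2+\Lambda/d\}\le C\Lambda/q_* .$$

Hölder's inequality now gives $E\,\Xi_S^2\le\|\alpha_S\|_\infty^2(C\Lambda/q_*)^{|S|}$. Since $\Lambda\le q_*$ and $m\le|S|\le J$, Minkowski's inequality yields

$$E\{E(\hat\psi\mid\mathcal B)-\psi\}^2\le C^J(\Lambda/q_*)^m .$$

**Bounding the sampling variance.** Given $\mathcal B$, the single records are independent, so the remaining mean squared error is at most $ET^2/n_1$. Given only $(X,D)$, the $\Delta_b$ are again independent. By (8) and Assumption 3, for every $S\subseteq[J]$,

$$E\prod_{b\in S}\Delta_b^2\le(CV)^JE\{1+a(Z)\}^{2J}\le C^JV^J .$$

Equation (10) then gives $ET^2\le C^JV^J$. Adding the two bounds proves (3). ∎

### A.3 Proof of Proposition 3.5

Least squares gives

$$E(\hat c_{lj}\mid c_l)=c_{lj},\qquad E(\hat c_{lj}^2\mid c_l)\le c_{lj}^2+L\sigma^2/d .$$

Thus $Ee(z)=0$. Independence across surrogates gives $h\preceq\bar h$, where

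$$\bar h(z,z')=\frac{d^2}sE\big[(c^{\top}z)(c^{\top}z')(c_j^2+L\sigma^2/d)\big]=\frac{(1+L\sigma^2)\langle z,z'\rangle+2z_jz_j'}s .$$

This proves (7) with $V=d(1+\sigma^2)/s$. Also $E\hat c_{lj}^2\le C(1+\sigma^2)/d$, which proves (8) as before. The blocks are independent because the design is fixed. Section A.2 now applies without change. ∎

### A.4 Proof of Theorem 3.3

We use the following form of Efroimovich's inequality (Efroimovich, 1979; Aras et al., 2019). If $\theta\sim N(0,v)$ and an observation $O$ has a smooth likelihood with Fisher information at most $\mathcal J$ for every $\theta$, then

$$I(\theta;O)\le\tfrac12\log(1+v\mathcal J). \tag{11}$$

**The hard populations.** Put $k=\lfloor\Lambda/4\rfloor\ge\Lambda/8$, and let $S$ consist of $k$ disjoint pairs of codes. For $\xi\in\{0,1\}^k$, define $P_\xi$ by fixing the $i$th pair at $(\xi_i,1-\xi_i)$ and drawing the other codes from the reference law. Set $D=1$. Let $\zeta$ be the resulting value of $Z_S$. Its length is positive and does not depend on $\xi$.

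The fixed codes contribute at most $2k\le\Lambda/2$ to the overlap and to the deviation of $|Z|^2$ from $d$. By Bernstein's inequality, the other codes contribute $O(\Lambda_0)$ and $O(\sqrt{d\log p})$, respectively, in every moment norm of order at most $\log p$. Thus every $P_\xi$ satisfies Assumption 3 when $C_0$ is large enough. Draw $\xi$ uniformly.

**Bounding the information.** Let $\mathcal O$ consist of the paired histories and all coefficients outside $S$. Let $Y^{(l)}$ be the paired observations of surrogate $l$, and put $\theta_l=c_{l,S}^{\top}\zeta$. Any number of single records can be generated from $\mathcal O$ and $\theta_1,\dots,\theta_q$.

The pairs $(Y^{(l)},\theta_l)$ are independent given $(\xi,\mathcal O)$, and $\xi$ is independent of $(Y^{(l)},\mathcal O)$. Consequently,

$$I(\xi;\text{data})\le\sum_lI(\xi;\theta_l\mid Y^{(l)},\mathcal O)\le\sum_lI(\theta_l;\xi,\mathcal O,Y^{(l)}).$$

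Let $c_l^{\perp}$ be the component of $c_{l,S}$ orthogonal to $\zeta$. The variable $\theta_l\sim N(0,|\zeta|^2/d)$ is independent of $(\xi,\mathcal O,c_l^{\perp})$. Each summand is therefore at most $I(\theta_l;Y^{(l)}\mid\xi,\mathcal O,c_l^{\perp})$.

Under this conditioning, the index of paired record $i$ is a known number plus $\theta_l\langle\zeta,Z_{i,S}\rangle/|\zeta|^2$. The Fisher information for $\theta_l$ is at most

$$\mathcal I\sum_{i=1}^n\langle\zeta,Z_{i,S}\rangle^2/|\zeta|^4,$$

whose expectation is $\mathcal In\rho/|\zeta|^2$. By (11) and Jensen's inequality,

$$I(\xi;\text{data})\le\frac q2\log(1+\mathcal In/p)\le\frac\Lambda{32}\le\frac k4 .$$

**Bounding the risk.** By Pinsker's inequality, the Bayes squared error for the uniform bit $\xi_i$ is at least $\frac14-\frac12I(\xi_i;\text{data})$. The bits are independent, so their mutual informations sum to at most $I(\xi;\text{data})$. Each $\xi_i$ is a coordinate of $E_{P_\xi}X$. Therefore

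$$\mathcal E\ge\frac k4-\frac k8\ge\frac\Lambda{64}. \qquad ∎$$

### A.5 Proofs of the Remaining Statements

**The example in (2).** Put $k=\log p$. Applying Bernstein's inequality to each color of the dependency graph gives, under the reference law,

$$\|\langle Z,Z'\rangle\|_k\le C(\rho\sqrt{pk}+k),\qquad \big\||Z|^2-d\big\|_k\le C\sqrt{dk}.$$

A density bounded by $p^K$ increases these norms by at most $p^{2K/k}=e^{2K}$. Lower-order norms are smaller, so Assumption 3 follows.

**Corollary 3.2.** We have $q_{\rm e}\le\min(q,n)$, because $q\le p$. Thus $q,n\ge J$ and $\Lambda\le q_*$ for large $p$. Theorem 3.1 bounds each mean squared error by $O(p^{-2K-t-1})$. Apply Markov's inequality and a union bound over the $p^t$ index tuples.

**Corollary 3.4.** For $n\le p^K$,

$$q\log(1+\mathcal In/p)=O(q_{\rm e}\log p),$$

so Theorem 3.3 gives the first statement. The reference law satisfies Assumption 2. Theorem 3.1 with $t=1$ and $m=\lceil(K+2)/\epsilon\rceil$ gives mean squared error $O(p^{-K-2})$ for each prevalence. Summing over codes gives the second statement.

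**Corollary 4.1.** Apply Corollary 3.2 with $t=2$ and accuracy $p^{-K_1}$, where $K_1=3K+2$, both to $D$ and to the constant 1. Estimate $E_PD$ by its sample mean. With probability $1-O(1/p)$, every entry of $E_P\bar X\bar X^{\top}$ and $E_P[D\bar X]$ is then estimated within $p^{-K_1}$.

For the first statement, the matrix error has operator norm at most $(p+1)p^{-K_1}$, and $|\beta_{\rm ls}|\le p^K\sqrt{p+1}$. Solving the estimated normal equations gives error

$$O(p^{2K+3/2-K_1})=o(p^{-K}).$$

For the second statement, minimize $\ell$ with $E_P[D\bar X]$ replaced by its estimate. This perturbs the linear term by a vector $\eta$ with $|\eta|\le\sqrt{p+1}\,p^{-K_1}$. The logarithm of the logistic density is 1-Lipschitz, and $|\bar X|\le\sqrt{p+1}$. Hence $\nabla^2\ell\succeq e^{-1}p^{-K}I$ within distance $(p+1)^{-1/2}$ of $\beta_{\rm lg}$.

For large $p$, the sphere of radius $4e\sqrt{p+1}\,p^{K-K_1}$ about $\beta_{\rm lg}$ lies in this region. On that sphere the perturbed loss exceeds its value at the center. By convexity, its minimizer lies inside the sphere, whose radius is $o(p^{-K})$. ∎
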